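# Aggregating Support-Relations in Small Blocks: Preserving Preferred Extensions Forces Dictatorship up to Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who agree on the attacks between $m$ arguments may disagree on the supports. Chen (TARK 2021) proved that for $m\ge5$ every unanimous, grounded, neutral and independent rule for aggregating supports that preserves d-, s- or c-preferred extensions, for all attack relations, is a dictatorship. We remove the first three axioms and weaken the fourth: the rule may decide jointly on disjoint blocks of up to $m-2$ supports. Such a rule preserves the extensions if and only if it always reproduces the reachability relation of one fixed agent. This holds for $m\ge4$ in the d-preferred case and for $m\ge3$ in the other two. These bounds are optimal for three or more agents, and they refute Chen's conjecture that five arguments are needed. The block size is optimal for d- and c-preferred extensions, and within one of optimal for s-preferred extensions. For $m\ge4$ and unrestricted support-relations, we also determine which individual attack relations force neutral and independent rules to be dictatorial.

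## 1 Introduction

Bipolar argumentation frameworks [2] add a relation of support to the attack relation of Dung's frameworks [7]. Supports act through chains, so a group that votes on them one at a time can commit itself to a connection that none of its members accepts.

**Example 1.** A city council discusses three arguments.

- $a$: A congestion charge reduces traffic.
- $b$: The air in the centre will become cleaner.
- $x$: Hospital admissions will fall.

Some members think only that $a$ supports $b$, and the others only that $b$ supports $x$. If both supports are adopted, the council endorses a chain from $a$ to $x$ that every member rejects. A procedure that examines the two supports together can notice this.

Chen [3] asked which aggregation rules keep a set of arguments a preferred extension whenever it is one for every agent. The main result of that paper [3, Theorem 8] says that, with at least five arguments, a unanimous, grounded, neutral and independent rule can do so only if it is a dictatorship. Chen conjectured that five is the least number for which this holds, and suggested relaxing independence as a way out.

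We study the relaxation suggested by Example 1. The possible supports are divided into blocks, and each block is decided by an arbitrary function of the opinions on that block. No other axiom is imposed. With $m$ arguments, we obtain the following.

- If blocks have at most $m-2$ supports, a rule that preserves preferred extensions for all attack relations always has the same chains of support as one fixed agent (Theorem 7). This needs $m\ge4$ for d-preferred extensions and $m\ge3$ for s- and c-preferred extensions. Under these bounds, independence alone forces a dictatorship (Corollary 8), so Chen's conjecture is false.
- For three or more agents, the bounds on $m$ cannot be lowered (Proposition 9). The theorem fails for blocks of size $m-1$ in the d- and c-preferred cases, and for blocks of size $m$ in all three (Proposition 10).
- For $m\ge4$ and unrestricted support-relations, we characterise the attack relations that by themselves force neutral and independent rules to be dictatorial (Theorem 11).

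**Paper overview.** Sections 2 and 3 fix the semantics and the aggregation model. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 lists what remains open. The longer proofs are in the appendix.

## 2 Bipolar argumentation

We use the semantics of [2] in the form given in [3]. Let $\mathit{Arg}$ be a set of $m$ arguments. An *attack relation* is any $R\subseteq\mathit{Arg}\times\mathit{Arg}$; as in [3], self-attacks are allowed. Let $E$ be the set of ordered pairs of distinct arguments. We write $ab$ for $(a,b)\in E$ and call it a *support* with *tail* $a$ and *head* $b$. A *support-relation* is a set $S\subseteq E$. The framework $\langle\mathit{Arg},R,S\rangle$ satisfies the *essential constraint* if $R\cap S=\emptyset$. The definitions below make sense with or without this constraint.

Paths are directed paths of supports, and a *sink* of $S$ is an argument that is the tail of no support in $S$. We write $S^*$ for the reflexive and transitive closure of $S$. For $\Delta\subseteq\mathit{Arg}$, let $S^*(\Delta)$ be the set of arguments reachable from $\Delta$, including $\Delta$ itself. Let $\Delta^+$ be the set of arguments directly attacked by a member of $\Delta$, and $\Delta^-$ the set of direct attackers of members of $\Delta$.

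**Definition 1.** A set $\Delta$ *set-attacks* the arguments in $(S^*(\Delta))^+\cup S^*(\Delta^+)$, that is, the targets of its direct, supported and secondary attacks. It is *conflict-free* if it set-attacks no member of $\Delta$, *safe* if it set-attacks no member of $S^*(\Delta)$, and *closed* if no support leads from $\Delta$ to its complement.

This is the notion of closedness used in the proofs of [3]. Self-supports affect none of these notions, which is why we leave them out of $E$.

**Definition 2.** A set $\Delta$ with $\Delta^-\subseteq\Delta^+$ is *d-admissible* if it is conflict-free, *s-admissible* if it is safe, and *c-admissible* if it is conflict-free and closed. For $\sigma\in\{\mathrm d,\mathrm s,\mathrm c\}$, a *$\sigma$-preferred extension* is an inclusion-maximal $\sigma$-admissible set.

Without a prefix, *admissible* has Dung's meaning: $\Delta\cap\Delta^+=\emptyset$ and $\Delta^-\subseteq\Delta^+$. An admissible set is *Dung-stable* if $\Delta\cup\Delta^+=\mathit{Arg}$. These two notions depend only on $R$. Unfolding the definitions gives the following.

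**Fact 1.** *Every $\sigma$-admissible set is admissible. An admissible set $\Delta$ is*

- *d-admissible iff there is no path from $\Delta^+$ to $\Delta$ and none from $\Delta$ to $\Delta^-$;*
- *s-admissible iff no attack has both ends in $S^*(\Delta)$, and $S^*(\Delta)\cap S^*(\Delta^+)=\emptyset$;*
- *c-admissible iff it is closed and there is no path from $\Delta^+$ to $\Delta$.*

Thus c-admissibility implies s-admissibility, which implies d-admissibility. Each depends on $S$ only through $S^*$, and each coincides with admissibility when $S=\emptyset$. Each also survives the deletion of supports (cf. [3, Lemmas 11–13]), which yields the next fact.

**Fact 2.** *If $\Delta$ is $\sigma$-preferred under $S$ and $\sigma$-admissible under $T\supseteq S$, then $\Delta$ is $\sigma$-preferred under $T$.*

## 3 The model

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. A *profile* is a tuple $\mathbf S=(S_1,\dots,S_n)$ of support-relations, and agent $i$ *holds* the supports in $S_i$. An *aggregation rule* is a function $F:(2^E)^n\to2^E$.

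The rule is *unanimous* if always $\bigcap_iS_i\subseteq F(\mathbf S)$, and *grounded* if always $F(\mathbf S)\subseteq\bigcup_iS_i$. It is *neutral* if, in each profile, supports held by the same agents are treated alike. It is *independent* if the decision on each support depends only on who holds it. A *dictatorship* always returns $S_i$ for one fixed $i$. The *nomination rule* returns $\bigcup_iS_i$.

**Definition 3.** A rule $F$ is *$k$-separable* if $E$ can be partitioned into *blocks* of at most $k$ supports so that, for every block $B$, the set $F(\mathbf S)\cap B$ depends only on $(S_1\cap B,\dots,S_n\cap B)$.

Independence is 1-separability. For larger $k$, the partition is arbitrary and different blocks may be decided by unrelated procedures.

**Definition 4.** A rule $F$ is a *dictatorship up to reachability* if there is an agent $i$ with $F(\mathbf S)^*=S_i^*$ for every profile $\mathbf S$.

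Under such a rule the group has exactly the $\sigma$-preferred extensions of agent $i$, whatever the attack relation is.

**Example 2.** Fix distinct arguments $a,b,x$. Let $F$ return $S_1$, with $ax$ added whenever $ab,bx\in S_1$. This rule is 3-separable. It is a dictatorship up to reachability but not a dictatorship.

**Definition 5.** A rule $F$ *preserves $\sigma$-preferred extensions* if the following holds for every attack relation $R$ and every profile with $R\cap S_i=\emptyset$ for all $i$: a set that is $\sigma$-preferred under every $S_i$ is $\sigma$-preferred under $F(\mathbf S)$.

Chen's theorem also needs the quantifier over $R$. Its proof uses two different attack relations, and for $R=\emptyset$ every rule preserves the only extension, $\mathit{Arg}$. We treat a single fixed $R$ in Section 4.3. Definition 5 tests $F$ only on agents who respect the essential constraint, so our impossibility results also hold if all profiles are tested.

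## 4 Preservation results

We first treat separable rules, then show that the bounds are tight, and finally fix the attack relation. Throughout, $\sigma\in\{\mathrm d,\mathrm s,\mathrm c\}$.

### 4.1 Preservation by separable rules

The first lemma contains all that the main proof uses about the semantics. It assumes no axiom.

**Lemma 3.** *Let $F$ preserve $\sigma$-preferred extensions, and let $T=F(\mathbf S)$.*

1. *Let $u\ne v$, where $v$ is a sink of every $S_i$. If every $S_i$ has a path from $u$ to $v$, then so has $T$. If $T$ has such a path, then so has some $S_i$.*
2. *Suppose every $S_i$ is non-empty, and the supports in $\bigcup_iS_i$ have a common head or lie on one directed 4-cycle. Then $T\ne\emptyset$.*
3. *Suppose $\sigma\in\{\mathrm s,\mathrm c\}$, the arguments $a,b,x$ are distinct, and every $S_i$ is one of $\{ab\}$, $\{bx\}$, $\{ax,xb\}$. Then $T\neq\emptyset$.*

The bound $m-2$ gives every block a sink at which part 1 can be applied.

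**Lemma 4.** *Let $B\subseteq E$ with $|B|\le m-2$, and let $K$ be a connected component of $(\mathit{Arg},B)$, ignoring directions. Then $B$ has a sink outside $K$.*

*Proof.* A component with $p$ arguments contains at least $p-1$ supports. Since $|B|\le m-2$, equality holds for at least two components. One of these is not $K$. It has fewer supports than arguments, so it contains a sink. $\square$

Given a separable rule, write $B(e)$ for the block of $e$. A coalition $X\subseteq N$ *wins* $e$ if $e$ is accepted when the members of $X$ hold just $e$ and the other agents hold nothing. By separability, opinions outside $B(e)$ can be changed without affecting this decision. Call $X$ *winning* if it wins every support.

This notion refers only to very simple profiles. The key step is that it constrains the rule on all profiles.

**Lemma 5.** *Let $m\ge3$, and let $F$ be $(m-2)$-separable and preserve $\sigma$-preferred extensions. Then $N$ is winning and $\emptyset$ is not. Moreover, if $X$ is winning and $ab\in F(\mathbf S)$, then $S_i\cap B(ab)$ contains a path from $a$ to $b$ for some $i\in X$.*

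The next lemma takes the place of neutrality.

**Lemma 6.** *Under the assumptions of Lemma 5, suppose that $m\ge4$ or $\sigma\ne\mathrm d$. Then for every $X\subseteq N$, either $X$ or $N\setminus X$ is winning.*

**Theorem 7.** *Let $m\ge4$ if $\sigma=\mathrm d$, and $m\ge3$ if $\sigma\in\{\mathrm s,\mathrm c\}$. An $(m-2)$-separable rule $F$ preserves $\sigma$-preferred extensions if and only if it is a dictatorship up to reachability. In that case there is an agent $i$ such that*
$$(F(\mathbf S)\cap B)^*=(S_i\cap B)^*\quad\text{for every block }B\text{ and every profile }\mathbf S.\tag{1}$$

Example 2 shows that "up to reachability" cannot be omitted in general. For singleton blocks, however, (1) says that $F(\mathbf S)=S_i$.

**Corollary 8.** *Let $m\ge4$ if $\sigma=\mathrm d$, and $m\ge3$ otherwise. Every independent rule that preserves $\sigma$-preferred extensions is a dictatorship.*

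The rules of [3] also decide on self-supports. Corollary 8 applies to their restriction to $E$, and neutrality then extends the dictatorship to self-supports. Hence [3, Theorem 8] follows, and it holds for four arguments, contrary to the conjecture made there.

### 4.2 Tightness of the bounds

With fewer arguments, familiar voting rules preserve the extensions.

**Proposition 9.**

1. *If $m=2$, every unanimous and grounded rule preserves d-, s- and c-preferred extensions.*
2. *If $m=3$ and $n\ge3$, the rule that accepts the supports held by at least two of the agents $1,2,3$ preserves d-preferred extensions.*

The rule in part 2 satisfies all four of Chen's axioms. For $n\ge3$, the exact thresholds in Chen's theorem are therefore four arguments for d-preferred extensions and three for the other two semantics.

**Proposition 10.** *Let $m\ge3$. Among the unanimous and grounded rules that are not dictatorships up to reachability, there are*

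1. *an $(m-1)$-separable rule that preserves d- and c-preferred extensions;*
2. *an $m$-separable rule that preserves d-, s- and c-preferred extensions.*

It also matters that blocks are disjoint. Consider the rule that returns $S_1$ if agent 1 holds a fixed support $e_0$, and $S_2$ otherwise. It preserves all extensions, and its decision on $e$ depends only on the opinions on $e$ and $e_0$. Yet it is not a dictatorship up to reachability.

### 4.3 Preservation at a fixed attack relation

Say that $F$ *preserves $\sigma$-preferred extensions at $R$* if, for this $R$ and every profile in $(2^E)^n$, a set that is $\sigma$-preferred for all agents is $\sigma$-preferred under the outcome. In this subsection the essential constraint is not imposed on the agents, and the impossibility half of the next theorem uses that freedom. An argument is *isolated* if it neither attacks nor is attacked.

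**Theorem 11.** *Let $m\ge4$ and fix an attack relation $R$. With unrestricted profiles, the following are equivalent.*

*(a) Every neutral and independent rule that preserves $\sigma$-preferred extensions at $R$ is a dictatorship.*

*(b) The nomination rule does not preserve $\sigma$-preferred extensions at $R$.*

*(c) $R$ satisfies the condition $C_\sigma$ below.*

- *$C_{\mathrm d}$: some admissible $\Delta$ has $\emptyset\ne\Delta^-\ne\mathit{Arg}\setminus\Delta$, or some unattacked argument attacks some but not all of the attacked arguments.*
- *$C_{\mathrm s}$: some non-empty admissible set is not Dung-stable, and some argument is neither isolated nor self-attacking.*
- *$C_{\mathrm c}$: some admissible $\Delta$ with $\Delta^+\neq\emptyset$ is not Dung-stable.*

For example, a single attack between two distinct arguments satisfies $C_{\mathrm s}$ and $C_{\mathrm c}$ but not $C_{\mathrm d}$. A relation consisting of two attacks on four distinct arguments satisfies all three conditions.

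## 5 Related work

The model, the question and the closest earlier result are Chen's [3]. They build on the work of Chen and Endriss [4], who aggregate attacks rather than supports and obtain a dictatorship theorem for Dung's preferred semantics. Lauren et al. [12] and Dickie et al. [5] study quota and oligarchic rules for bipolar assumption-based argumentation. Those rules are independent, and the agents there may also disagree on attacks.

Deriving neutrality from other assumptions is a standard step, carried out for graphs by Endriss and Grandi [8]. Their dictatorship theorem assumes unanimity, groundedness and independence. They also define independence of irrelevant sources and of irrelevant targets. These are instances of $(m-1)$-separability, just beyond the range of Theorem 7. The agenda separability of Lang et al. [11] also decomposes a rule along a partition, but it concerns logically unrelated parts of an agenda, whereas our blocks are arbitrary.

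Impossibility without unanimity goes back to Wilson [15]. General criteria for a domain to admit only dictatorial aggregation are due to Dokow and Holzman [6], Szegedy and Xu [14] and, without unanimity, Filmus [9]. A block can be viewed as a many-valued issue in that setting, but our proofs do not use those criteria.

We borrow three classical arguments: splitting a minimal winning coalition [1], the ultrafilter method [10], and the fact that majority voting respects constraints on pairs of issues (see [13]).

## 6 Conclusion

When preferred extensions must be preserved for all attack relations, Chen's impossibility does not depend on unanimity, groundedness or neutrality, and it starts at three or four arguments. Up to reachability, it persists when as many as $m-2$ supports are decided together.

Two questions remain open. We have not determined whether blocks of size exactly $m-1$ allow an escape for s-preferred extensions. We also do not have a version of Theorem 11 for profiles restricted by the essential constraint, or for rules that are not neutral.

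## Appendix: Remaining Proofs

### Proof of Lemma 3

For $v\in\mathit{Arg}$ and $O\subseteq\mathit{Arg}\setminus\{v\}$, let
$$R_{v,O}=\{(v,o):o\in O\}\cup\{(x,x):x\ne v\}.$$
Its admissible sets are $\emptyset$ and $\{v\}$. So the unique $\sigma$-preferred extension is $\{v\}$ if this set is $\sigma$-admissible, and $\emptyset$ otherwise. By Fact 1, $\{v\}$ is d-admissible iff there is no path from $O$ to $v$. It is s-admissible, or c-admissible, iff in addition $v$ is a sink.

**Part 1.** Both $R_{v,\emptyset}$ and $R_{v,\{u\}}$ are disjoint from every $S_i$. If $\sigma\in\{\mathrm s,\mathrm c\}$, preservation for $R_{v,\emptyset}$ shows that $v$ is a sink of $T$. Now use $R_{v,\{u\}}$, with any $\sigma$. For each of $S_1,\dots,S_n,T$, the extension is $\emptyset$ if that relation has a path from $u$ to $v$, and $\{v\}$ otherwise. Preservation of $\emptyset$ gives the first claim, and preservation of $\{v\}$ gives the second.

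**Parts 2 and 3.** In each case we give an attack relation that is disjoint from all $S_i$, has a non-empty admissible set, and makes $\emptyset$ the $\sigma$-preferred extension of every agent. Then $\emptyset$ is $\sigma$-preferred under $T$ but not under the empty support-relation, so $T\ne\emptyset$.

If the supports have a common head $v$, take $R_{v,O}$, where $O$ is the set of their tails. For part 3, take $R_{b,\{a\}}$. Each agent then has a path from $a$ to $b$ or a support leaving $b$.

For the cycle $ab,bx,xy,ya$, take the attacks $(b,a),(x,b),(y,x),(a,y)$, and a self-attack on every argument other than $b$ and $y$. Each of $b,y$ needs the other as its defender, so the only non-empty admissible set is $\Gamma=\{b,y\}$. We have $\Gamma^+=\Gamma^-=\{a,x\}$. Every support of the cycle leads from $\Gamma^+$ to $\Gamma$ or from $\Gamma$ to $\Gamma^-$. Hence $\Gamma$ is $\sigma$-admissible for no agent. $\square$

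### Proof of Lemma 5

By Lemma 3(1), the empty profile has the empty outcome, so $\emptyset$ is not winning.

Suppose every agent holds just $ab$. By Lemma 3(1), the outcome has a path from $a$ to $b$. Let $xb$ be its last support. By Lemma 3(1) again, some agent has a path from $x$ to $b$, so $x=a$. Thus $N$ wins $ab$, and $N$ is winning.

Now let $X$ be winning, $ab\in F(\mathbf S)$ and $B=B(ab)$. Let $K$ be the component of $(\mathit{Arg},B)$ containing $a$ and $b$. Lemma 4 gives a sink $v\notin K$ of $B$, and then $bv\notin B$. Define
$$S_i'=\begin{cases}(S_i\cap B)\cup\{bv\}&\text{if }i\in X,\\ S_i\cap B&\text{otherwise.}\end{cases}$$
The outcome $F(\mathbf S')$ contains $ab$ by separability, and it contains $bv$ because $X$ wins $bv$. As $v$ is a sink of every $S_i'$, Lemma 3(1) gives an agent $i$ with a path from $a$ to $v$ in $S_i'$. This path can leave $K$ only through $bv$. Hence $i\in X$, and the part of the path before $bv$ leads from $a$ to $b$ in $S_i\cap B$. $\square$

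### Proof of Lemma 6

Put $Y=N\setminus X$. Call two supports *linked* if they lie in different blocks and, in some order, have the form $ab,bx$ with $a,b,x$ distinct.

Let $e,f$ lie in different blocks, and consider the profile in which the members of $X$ hold just $e$ and those of $Y$ just $f$. Its outcome contains $e$ iff $X$ wins $e$, and $f$ iff $Y$ wins $f$. By Lemma 5, applied to $N$, it contains nothing else. Parts 1 and 2 of Lemma 3 therefore give:

- **(A)** If $e,f$ are linked and $X$ wins $e$, then $Y$ does not win $f$.
- **(B)** If $e,f$ lie in different blocks, and have a common head or lie on a common directed 4-cycle, then $X$ wins $e$ or $Y$ wins $f$.

**The case $m\ge4$.** A support $e$ forms a path on three distinct arguments with exactly $2(m-2)$ supports. At most $m-3$ of these lie in $B(e)$. So $e$ is linked to at least $m-1$ and at most $2(m-2)$ supports.

Two supports lie on a directed 4-cycle if they are disjoint or form a path on three distinct arguments. For a given $e$, statement (B) therefore applies to every $f$ except

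- the at most $m-2$ members of $B(e)$, including $e$;
- the $m-2$ other supports with the same tail as $e$;
- the reverse of $e$.

These are at most $2m-3$ exceptions.

Let $L_X$ and $L_Y$ be the sets of supports not won by $X$ and by $Y$, respectively. Suppose both are non-empty. Applying (B) to a member of each gives $|L_X|,|L_Y|\le2m-3$. By (A), every support linked to a member of $E\setminus L_X$ lies in $L_Y$. Counting these linked pairs from both sides gives
$$(m-1)\bigl(m(m-1)-(2m-3)\bigr)\le2(m-2)(2m-3).$$
The left side minus the right side equals $(m-3)(m^2-5m+5)$, which is positive for $m\ge4$. This contradiction shows that $L_X$ or $L_Y$ is empty.

**The case $m=3$ and $\sigma\in\{\mathrm s,\mathrm c\}$.** All blocks are singletons. By Lemma 3(3), the conclusion of (B) also holds for linked supports. So for linked $e,f$, the coalition $X$ wins $e$ iff $Y$ does not win $f$.

The set $E$ consists of the triangles $\{ab,bx,xa\}$ and $\{ba,ax,xb\}$, and any two supports of a triangle are linked. Hence, on each triangle, one of $X,Y$ wins all three supports and the other wins none. The supports $ab$ and $xb$ have a common head and lie in different triangles. By (B), applied to them in both orders, the same coalition wins both triangles. $\square$

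### Proof of Theorem 7

A dictatorship up to reachability preserves $\sigma$-preferred extensions, because these depend on $S$ only through $S^*$. Conversely, let $F$ be $(m-2)$-separable and preserve them.

**A single agent is winning.** Let $X$ be a minimal winning coalition. By Lemma 5 it exists and contains some agent $i$. Suppose $X\ne\{i\}$, and put
$$X_1=\{i\},\qquad X_2=X\setminus\{i\},\qquad X_3=N\setminus X.$$
All three coalitions $N\setminus X_j$ are winning. For $j=1,2$ this follows from minimality and Lemma 6, and $N\setminus X_3=X$.

Choose pairwise disjoint relations $Q_1,Q_2,Q_3$ as follows. If $m\ge4$, take three distinct singletons from a directed 4-cycle. If $m=3$, take the relations of Lemma 3(3). Let the members of $X_j$ hold $Q_j$. By Lemma 3, the outcome contains some support $e$.

Any path supplied by Lemma 5 for $e$ consists of $e$ alone, since the relations are singletons when $m\ge4$ and the blocks are singletons when $m=3$. Thus every winning coalition has a member who holds $e$. In particular $e\in Q_j$ for some $j$. But then no member of the winning coalition $N\setminus X_j$ holds $e$, a contradiction. So $\{i\}$ is winning.

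**This agent determines reachability.** Fix a profile $\mathbf S$ and a block $B$. Lemma 5 gives $F(\mathbf S)\cap B\subseteq(S_i\cap B)^*$.

For the other inclusion, let $ab\in S_i\cap B$. Let $K$ be the component of $(\mathit{Arg},B)$ containing $a$ and $b$, and let $v\notin K$ be a sink of $B$. Define
$$S_i'=(S_i\cap B)\cup\{bv\},\qquad S_j'=(S_j\cap B)\cup\{av\}\quad(j\ne i).$$
Every agent has a path from $a$ to the common sink $v$. By Lemma 3(1), so has $F(\mathbf S')$.

Since $av,bv\notin B$, we have $F(\mathbf S')\cap B=F(\mathbf S)\cap B$. If $e\in F(\mathbf S')\setminus B$, then Lemma 5 gives a path from the tail to the head of $e$ in $S_i'\cap B(e)\subseteq\{bv\}$, so $e=bv$. Hence
$$F(\mathbf S')\subseteq(F(\mathbf S)\cap B)\cup\{bv\}.$$
The path from $a$ to $v$ must leave $K$ through $bv$. Its initial part is therefore a path from $a$ to $b$ in $F(\mathbf S)\cap B$.

This proves (1). Taking the union over all blocks and then the closure gives $F(\mathbf S)^*=S_i^*$. $\square$

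### Proof of Proposition 9

The rules in question are grounded, so the outcome is disjoint from $R$ whenever all $S_i$ are. We need only consider support-relations disjoint from $R$.

**Part 1.** Let $\mathit{Arg}=\{a,b\}$. For every $R$, the extensions depend on at most one support:

- If $R$ contains $(a,b)$ or $(b,a)$, at most one support is available.
- If $R=\emptyset$, the only extension is $\mathit{Arg}$. If $R=\{(a,a),(b,b)\}$, it is $\emptyset$.
- If $R=\{(a,a)\}$, the only non-empty admissible set is $\{b\}$, and only $ba$ can affect it. The case $R=\{(b,b)\}$ is symmetric.

A unanimous and grounded rule agrees with some agent on that support, so its outcome has that agent's extensions.

**Part 2.** Regard supports as propositional variables. For an admissible $\Gamma$, let $\beta_\Gamma$ express that $\Gamma$ is not d-admissible. We claim that $\beta_\Gamma$ is a disjunction of at most two terms, each a conjunction of at most two variables. If $\Gamma^+=\emptyset$, then $\beta_\Gamma$ is false. Up to renaming the arguments $a,b,x$, Fact 1 leaves the following cases.

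| $\Gamma$ | $\Gamma^+$ | $\Gamma^-$ | $\beta_\Gamma$ |
|---|---|---|---|
| $\{a,b\}$ | $\{x\}$ | $\emptyset$ | $xa\vee xb$ |
| $\{a,b\}$ | $\{x\}$ | $\{x\}$ | $xa\vee xb\vee ax\vee bx$ |
| $\{a\}$ | $\{b,x\}$ | any | $ba\vee xa$ |
| $\{a\}$ | $\{b\}$ | $\emptyset$ | $ba\vee(bx\wedge xa)$ |
| $\{a\}$ | $\{b\}$ | $\{b\}$ | $(bx\wedge xa)\vee(ax\wedge xb)$ |

In the second row, at least two of the four pairs are attacks and drop out. This proves the claim.

By distributivity, both $\beta_\Gamma$ and $\neg\beta_\Gamma$ are conjunctions of clauses with at most two literals. The same then holds for the condition that an admissible $\Delta$ is d-preferred, namely
$$\neg\beta_\Delta\wedge\bigwedge_{\Gamma\supsetneq\Delta,\ \Gamma\text{ admissible}}\beta_\Gamma.$$
If agents $1,2,3$ all satisfy such a clause, then two of them satisfy the same literal, and so does the outcome. $\square$

### Proof of Proposition 10

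Each rule below returns $S_1$, sometimes enlarged by supports of agent 2, so it is unanimous and grounded. A profile in which only agent 1 holds a support excludes every other agent as a dictator up to reachability. Agent 1 is excluded because some profile with $S_1=\emptyset$ has a non-empty outcome. Each rule has one large block, and all its other blocks are singletons.

**Part 1.** Fix $a\neq b$, put $P=\mathit{Arg}\setminus\{a,b\}$, and let $B=\{ab\}\cup\{pa:p\in P\}$, so that $|B|=m-1$. Let $F$ return $T=S_1\cup\{ab\}$ if $S_1\cap B=\emptyset$ and $B\subseteq S_2$. Otherwise let it return $S_1$.

Only the first case needs checking. Let $R$ be disjoint from all $S_i$, and let $\Delta$ be $\sigma$-preferred for all agents, where $\sigma\in\{\mathrm d,\mathrm c\}$. By Fact 2, it suffices to show that $\Delta$ is $\sigma$-admissible under $T$.

First, $a\notin\Delta^+$. An attacker of $a$ in $\Delta$ cannot be some $p\in P$, since $pa\in S_2$. It cannot be $a$, since $\Delta$ is admissible. It cannot be $b$, since $ab\in S_2$ would then lead from $\Delta^+$ to $\Delta$.

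No support of $T$ other than $ba$ can have head $a$. So a simple path in $T$ that uses $ab$ starts at $a$. It follows that $T$, like $S_1$, has no path from $\Delta^+$ to $\Delta$.

Let $\sigma=\mathrm c$. Closedness under $S_2$ shows that $a\in\Delta$ implies $b\in\Delta$. Hence $\Delta$ is closed under $T$, as required.

Let $\sigma=\mathrm d$. A simple path in $T$ from $\Delta$ to $\Delta^-$ would have to use $ab$, so $a\in\Delta$. But then d-admissibility under $S_2\supseteq B$ gives $b\notin\Delta^-$ and $P\cap\Delta^+=\emptyset$. As $\Delta^-\subseteq\Delta^+$, we get $\Delta^-=\emptyset$. So no such path exists.

**Part 2.** Fix a directed cycle $H$ through all $m$ arguments. Let $F$ return $S_1\cup H$ if $H\subseteq S_2$, and $S_1$ otherwise. In the first case both $F(\mathbf S)$ and $S_2$ are strongly connected. So $F(\mathbf S)^*$ always equals $S_1^*$ or $S_2^*$, and all common extensions are preserved. $\square$

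### Proof of Theorem 11

The nomination rule is neutral and independent, and it is not a dictatorship. So (a) implies (b).

Let $Z$ be the set of isolated arguments. The admissible sets that attack nothing are exactly the subsets of $Z$. For the admissible set $\Delta$ under discussion, write $O=\Delta^+$ and $U=\mathit{Arg}\setminus(\Delta\cup O)$. Every admissible proper superset of $\Delta$ meets $U$ and attacks all of $O$.

**(b) implies (c).** Suppose $C_\sigma$ fails. Let $\Delta$ be $\sigma$-preferred under every $S_i$, and put $T=\bigcup_iS_i$. By Fact 2, it suffices to show that $\Delta$ is $\sigma$-admissible under $T$. We may assume $\Delta\ne\emptyset$.

*Case $\sigma=\mathrm c$.* Here $O=\emptyset$ or $U=\emptyset$. So c-admissibility says that no support leaves $\Delta$ and, if $U=\emptyset$, that none enters it. These conditions pass to $T$.

*Case $\sigma=\mathrm s$.* If $U=\emptyset$, then s-admissibility says that no support leaves or enters $\Delta$, which passes to $T$. Otherwise, as $C_{\mathrm s}$ fails, every argument is isolated or self-attacking. A set $\Gamma$ is then s-admissible under $S$ iff $S^*(\Gamma)\subseteq Z$. Hence $\Delta=\{z:S_i^*(\{z\})\subseteq Z\}$ for every $i$. This set is closed under every $S_i$, and therefore under $T$. So $T^*(\Delta)=\Delta\subseteq Z$.

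*Case $\sigma=\mathrm d$.* If $O=\emptyset$, there is nothing to check. If $\Delta^-\ne\emptyset$, then $\Delta^-=\mathit{Arg}\setminus\Delta$, and d-admissibility again says that no support leaves or enters $\Delta$.

It remains to consider $\Delta^-=\emptyset\ne O$. As $C_{\mathrm d}$ fails, $O$ is the set of all attacked arguments. For each $u\in U$, the set $\Delta\cup\{u\}$ is then admissible, has no attackers, and attacks exactly $O$. By maximality of $\Delta$, every $S_i$ has a path from $O$ to $u$. So every argument outside $\Delta$ is reachable from $O$ in $S_i$, and no support of $S_i$ can enter $\Delta$. Thus no support of $T$ enters $\Delta$, and $\Delta$ is d-admissible under $T$.

**(c) yields two relations with a bad union.** Assuming $C_\sigma$, we find $\Delta,S,S'$ such that
$$\Delta\text{ is }\sigma\text{-preferred under }S\text{ and under }S',\text{ but not under }S\cup S'.\tag{2}$$

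*Construction 1.* Let $\Delta$ be admissible with $O,U\ne\emptyset$. If $\sigma=\mathrm d$, suppose also that $\Delta^-\ne\emptyset$. Take $S=O\times U$ and $S'=U\times(O\cup\Delta)$. Under both relations $\Delta$ is c-admissible, hence $\sigma$-admissible.

Let $\Gamma\supsetneq\Delta$ be admissible. Under $S$, a support leads from $\Gamma^+$ to $\Gamma$. Under $S'$, some member of $\Gamma$ supports all of $O$. So $\Gamma$ is not safe, and it is not conflict-free if $\Delta^-\ne\emptyset$. Thus $\Delta$ is $\sigma$-preferred under both relations. Their union has a path from $O$ through $U$ to $\Delta$, so (2) holds. This settles $\sigma=\mathrm c$.

*Construction 2.* Let $\sigma=\mathrm s$, and suppose Construction 1 applies to no admissible set. The set given by $C_{\mathrm s}$ then attacks nothing, so $Z\neq\emptyset$. No admissible $\Gamma$ attacks anything, since otherwise Construction 1 would apply to $\Gamma\setminus Z$. So $\Delta=Z$ is the largest admissible set.

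Choose $z\in Z$, an argument $y$ that is neither isolated nor self-attacking, and $x\ne y$ that attacks or is attacked by $y$. Then $Z$ is safe under $S=\{zy\}$ and under $S'=\{yx\}$, but not under their union.

*Construction 3.* Let $\sigma=\mathrm d$, and let $\Delta$ be admissible with $\emptyset\ne\Delta^-\ne\mathit{Arg}\setminus\Delta$. If $U\ne\emptyset$, use Construction 1. Otherwise $\Delta$ is a maximal admissible set. Choose $a\in\Delta$, $x\in O\setminus\Delta^-$ and $y\in\Delta^-$. Then $S=\{ax\}$ and $S'=\{xy\}$ satisfy (2).

*Construction 4.* Let $\sigma=\mathrm d$ and $\Delta=\{a\}$, where $a$ is unattacked, $O\neq\emptyset$, and some attacked argument $u$ lies outside $O$. Then $u\in U$. Take
$$S=O\times U,\qquad S'=\bigl(O\times(U\setminus\{u\})\bigr)\cup\{ux:x\ne u\}.$$
As in Construction 1, $\Delta$ is d-preferred under $S$. It is d-admissible under $S'$, since $\Delta^-=\emptyset$ and no path leads from $O$ to $a$.

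Let $\Gamma\supsetneq\Delta$ be admissible. If $\Gamma$ meets $U\setminus\{u\}$, then $S'$ has a support from $\Gamma^+$ to $\Gamma$. Otherwise $u\in\Gamma$, so $u$ is not self-attacking, and $S'$ has a support from $u$ to an attacker of $u$. In neither case is $\Gamma$ d-admissible under $S'$. The union $S\cup S'$ has a path from $O$ through $u$ to $a$, so (2) holds.

**(c) implies (a).** Let $F$ be neutral and independent and preserve $\sigma$-preferred extensions at $R$. There is a family $\mathcal W\subseteq2^N$ such that a support is accepted iff the set of its holders belongs to $\mathcal W$.

Put $\Delta_0=Z$ if $\sigma=\mathrm d$, and $\Delta_0=\emptyset$ otherwise. This set is $\sigma$-admissible under every support-relation. Let $\mathcal P$ be the family of relations under which it is $\sigma$-preferred. This family has three properties.

- It is closed under supersets, by Fact 2.
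- It does not contain $\emptyset$, because $C_\sigma$ provides an admissible proper superset of $\Delta_0$.
- It contains every strongly connected relation. Indeed, $C_\sigma$ implies $R\ne\emptyset$, so by Fact 1 the set $\Delta_0$ is the only $\sigma$-preferred extension under such a relation.

If $\emptyset\in\mathcal W$, the empty profile has outcome $E$. Its agents share an extension other than $\Delta_0$, and this extension is lost. Hence $\emptyset\notin\mathcal W$.

Let $M$ be a maximal relation outside $\mathcal P$. In $E$, any argument is joined to any other by $m-1\ge3$ paths with no support in common. Deleting two supports therefore leaves $E$ strongly connected, so there are distinct $e_1,e_2,e_3\notin M$.

Suppose $N=X_1\cup X_2\cup X_3$, and let agent $i$ hold $M\cup\{e_j:i\in X_j\}$, which lies in $\mathcal P$. If no $X_j$ belonged to $\mathcal W$, the outcome would be a subset of $M$ and would lie outside $\mathcal P$. So every cover of $N$ by three sets includes a member of $\mathcal W$.

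In particular $N\in\mathcal W$, and for every $X$ at least one of $X$ and $N\setminus X$ is in $\mathcal W$. They cannot both be. Otherwise, giving the relations $S$ and $S'$ of (2) to $X$ and $N\setminus X$ would produce the outcome $S\cup S'$.

For $X,Y\in\mathcal W$, the cover by $N\setminus X$, $N\setminus Y$ and $X\cap Y$ now shows that $X\cap Y\in\mathcal W$. Since $\mathcal W$ is finite and $\emptyset\notin\mathcal W$, some agent $i$ belongs to every member of $\mathcal W$. Conversely, if $i\in X$, then $N\setminus X\notin\mathcal W$ and so $X\in\mathcal W$. Hence $F$ is the dictatorship of agent $i$. $\square$
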